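# Sublinear Globalization of Newton's Method at Bounded Condition Number, and the Norms That Permit It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of enlarging the domain of convergence of a local method for nonlinear equations. If the initial residual is $h$ times too large for Newton's method, the classical damping strategies use $O(h)$ steps. We consider square systems whose Jacobian is Lipschitz continuous, uniformly bounded and uniformly invertible, with condition number $\kappa$. A parameter-free nonmonotone method reduces the cost to $O(h^{1-\delta})$ in every $p$-norm with $1<p<\infty$, where $\delta>0$ depends only on $p$ and $\kappa$. We also determine which norms allow such a gain. Uniformly over the finite-dimensional subspaces of a Banach space, a power of $h$ is saved for every $\kappa$ if the space is superreflexive. Otherwise, for $\kappa\ge144$, every randomized method needs $\Omega(h)$ evaluations in the worst case. The second alternative includes the 1-norm and the $\infty$-norm.

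## 1 Introduction

Ferris and Lucidi [FL91] give a framework for making a local method for $H(x)=0$ globally convergent. It allows the merit function to increase temporarily, in order to take longer steps. It also treats the Euclidean norm, the $p$-norms and the $\infty$-norm of the residual alike. Their theory proves convergence but does not bound the work done before local convergence begins. We ask whether a stabilization strategy can lower the order of this work, and whether the answer depends on the norm.

Suppose that the Jacobian is $L$-Lipschitz and its inverse is bounded by $\beta$. The distance to the region of quadratic convergence is measured by $h=L\beta^2\|H(x^0)\|$. Damped Newton methods reach that region in $O(h)$ steps in any norm [PT20], and the modified Gauss–Newton method of [Nes07] has a bound of the same order. Yudin and Gasnikov [YG26] prove a matching lower bound for methods of Gauss–Newton type when the Jacobian is uniformly surjective. That hypothesis neither bounds the Jacobian from above nor requires the system to be square. Faster methods are known under additional structure, such as monotonicity of $H$ [MS12].

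We add only an upper bound $\Lambda$ on the Jacobian of a square system, and put $\kappa=\beta\Lambda$. The Jacobian may still rotate many times between the starting point and the solution. In fact, for every $\kappa>1$, Newton's method with the nonmonotone line search of [GLL86, FL91] can need $\Omega(h)$ steps in the Euclidean norm (Proposition 6).

Under these assumptions we obtain a method that needs $O(h^{1-\delta})$ steps whenever the norm is equivalent to a uniformly convex one (Theorem 4). In the Euclidean norm $\delta=1/(1280\kappa^2)$, and the exponent of $h$ can be taken arbitrarily small if $\kappa$ is close enough to 1. To our knowledge this is the first dimension-independent bound for this class that is sublinear in $h$. The guaranteed $\delta$ is small, and we make no claim about practical performance.

The condition on the norm is also necessary. If a Banach space is not superreflexive, then on its finite-dimensional subspaces, with $\kappa\ge144$, damped Newton is optimal up to a constant factor among all randomized methods (Theorem 10). Merit functions that are interchangeable in the convergence theory therefore give problem classes of different complexity.

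Several ingredients come from earlier work. Our trial point is the secant predictor of continuation methods [AG90]. Keeping a safe point while a bolder step is tested goes back to the watchdog technique [CPLP82]. The upper bound uses the principle that a Lipschitz curve in a uniformly convex space is nearly straight at most scales [Pis75, BJLPS99]. The lower bound uses a chain of hidden directions as in [NY83, CDHS20], a smoothed form of Pitman's path transformation [Pit75], and a theorem of Brunel and Sucheston [BS75] that was applied to metric embeddings in [OR17]. Uniform convexity plays a comparable role in online convex optimization [SST11].

Section 2 describes the stabilization strategy and analyzes it for an arbitrary local method. Section 3 specializes it to Newton's method and compares it with line searches. Section 4 proves the lower bound and the characterization of norms. Section 5 treats complementarity problems.

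## 2 A recursive stabilization strategy

Let $X$ be a finite-dimensional real normed space, let $H:X\to X$, and take $\theta(x)=\|H(x)\|$ as the merit function. We are given a radius $\rho>0$ and a local method $\Phi$, where $\Phi(x,y)$ improves an approximate solution $x$ of the equation $H(\cdot)=y$.

The following procedure passes from an approximate solution for the right-hand side $a$ to one for $y$. It solves the first half of the problem and then tries to repeat the same displacement.

**Recursive Stabilization, RS$(x,a,y)$**

**Data:** $x,a,y$ with $\|H(x)-a\|\le\rho$. Put $r=\|y-a\|$.

**Step 1:** If $\|H(x)-y\|\le2\rho$, return $\Phi(x,y)$.

**Step 2:** Set $m=(a+y)/2$ and $x'=\mathrm{RS}(x,a,m)$.

**Step 3:** Evaluate $H$ at the trial point $z=2x'-x$.

(a) If $\|H(z)-y\|\le r/8$, accept $z$ and return $\mathrm{RS}(z,H(z),y)$.

(b) Otherwise reject $z$ and return $\mathrm{RS}(x',m,y)$.

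We call $r$ the *length* of the call. Its *cost* is the total number of applications of $\Phi$. The number of trial points does not exceed the cost. Inner calls aim at intermediate right-hand sides, so $\theta$ need not decrease along the accepted points.

We use three assumptions.

**A1:** $H$ is a $\Lambda$-Lipschitz bijection and $G=H^{-1}$ is $\beta$-Lipschitz. We write $\kappa=\beta\Lambda\ge1$.

**A2:** There are $q\ge2$, $K\ge1$ and a norm $|\cdot|\le\|\cdot\|$ on $X$ such that, for all $u,w$,
$$\Big|\frac{u+w}2\Big|^q+K^{-q}\Big\|\frac{u-w}2\Big\|^q\le\frac{|u|^q+|w|^q}2 .$$

**A3:** If $\|H(x)-y\|\le2\rho$, then $\|H(\Phi(x,y))-y\|\le\rho$.

The norm $|\cdot|$ appears only in the analysis. For a $p$-norm, (A2) holds with $|\cdot|=\|\cdot\|$. One takes $q=p$, $K=1$ if $2\le p<\infty$, and $q=2$, $K=(p-1)^{-1/2}$ if $1<p\le2$ [BCL94]. We set
$$\delta=\tfrac15(16K\kappa)^{-q},\qquad \alpha=1-\delta. \tag{1}$$

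We first check that the procedure is well defined and has at most linear cost in any norm.

**Lemma 1** *Assume (A3). A call of length $r$ returns a point $\bar x$ with $\|H(\bar x)-y\|\le\rho$, at cost at most $\max(1,2r/\rho)$.*

**Proof** Let $j\ge0$ be the least integer with $r\le2^j\rho$. If $j=0$, the call ends in Step 1. Otherwise it either ends there or makes two calls of length at most $r/2$. By induction their data are admissible, the output has the required accuracy, and the cost is at most $2^j$. □

Under (A1) and (A2), define
$$v(a,y)=\frac{|G(y)-G(a)|}{\beta\|y-a\|}\in[0,1],\qquad v(a,a)=0.$$
The next lemma shows that, in a long call, a rejection raises the average of $v^q$ over the two halves. Since $v\le1$, this limits how often rejections can be repeated.

**Lemma 2** *Assume (A1)–(A3). In Step 3,*
$$\|H(z)-y\|\le\Lambda\|2G(m)-G(a)-G(y)\|+3\kappa\rho. \tag{2}$$
*If $r>48\kappa\rho$ and $z$ is rejected, then*
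$$\tfrac12\big(v(a,m)^q+v(m,y)^q\big)\ge v(a,y)^q+5\delta. \tag{3}$$

**Proof** We have $\|x-G(a)\|\le\beta\rho$ and $\|x'-G(m)\|\le\beta\rho$. Together with $\|H(z)-y\|\le\Lambda\|z-G(y)\|$, these give (2).

If $r>48\kappa\rho$ and $z$ is rejected, (2) gives $\|2G(m)-G(a)-G(y)\|\ge r/(16\Lambda)$. Put
$$u=\frac{2(G(m)-G(a))}{\beta r},\qquad w=\frac{2(G(y)-G(m))}{\beta r}.$$
Then $|u|=v(a,m)$, $|w|=v(m,y)$ and $|(u+w)/2|=v(a,y)$. Also $\|(u-w)/2\|\ge1/(16\kappa)$. Now (A2) gives (3). □

**Theorem 3** *Assume (A1)–(A3). A call of length $r\ge\rho$ has cost at most $21(r/\rho)^{1-\delta}$.*

**Proof** Put $r_0=6\kappa\rho$ and $W(a,y)=5-v(a,y)^q\in[4,5]$. We show by induction over the recursion that every call satisfies
$$\text{cost}\le24\kappa\,\max(1,r/r_0)^\alpha\,W(a,y). \tag{4}$$
If $r\le8r_0$, Lemma 1 bounds the cost by $96\kappa$, and (4) holds. Let $r>8r_0$. Then the call reaches Step 3. Write $C=24\kappa(r/r_0)^\alpha$.

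If $z$ is accepted, the two inner calls have lengths $r/2$ and at most $r/8$. Their total cost is at most
$$5C(2^{-\alpha}+8^{-\alpha})\le4C\le C\,W(a,y),$$
where we used $\delta\le1/1280$.

If $z$ is rejected, (3) gives
$$W(a,m)+W(m,y)\le2\big(W(a,y)-5\delta\big)\le2(1-\delta)W(a,y).$$
The total cost is therefore at most $2^\delta(1-\delta)\,C\,W(a,y)\le C\,W(a,y)$. This proves (4).

For $r\ge r_0$, (4) bounds the cost by $20(6\kappa)^\delta(r/\rho)^\alpha$. For $\rho\le r<r_0$, Lemma 1 gives the same bound. Finally $\delta\le1/(1280\kappa^2)$, so $(6\kappa)^\delta\le e^{6\kappa\delta}<1.01$. □

No differentiability of $H$ has been used.

## 3 Newton's method as the local step

We now replace (A3) by a quadratic estimate.

**A3′:** There is $\omega>0$ such that $\|H(\Phi(x,y))-y\|\le\frac\omega2\|H(x)-y\|^2$ for all $x,y$.

This implies (A3) for every $\rho\le1/(2\omega)$. The main example is the following smooth class.

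**S:** $H$ is continuously differentiable, $H'$ is $L$-Lipschitz, and $\|H'(x)\|\le\Lambda$, $\|H'(x)^{-1}\|\le\beta$ for all $x$.

Under (S), Hadamard's theorem [OR70] gives (A1). The Newton step
$$\Phi(x,y)=x-H'(x)^{-1}(H(x)-y)$$
satisfies (A3′) with $\omega=L\beta^2$. The next algorithm needs none of these constants.

**Algorithm 1** *Start with $x=x^0$ and $\rho=\theta(x)/2$. While $\theta(x)>\varepsilon$, run $\mathrm{RS}(x,H(x),0)$, checking the conclusion of (A3) after each application of $\Phi$. If a check fails, abandon the run, keep $x$ and halve $\rho$. If the run finishes, replace $x$ by its output and set $\rho=\theta(x)/2$.*

**Theorem 4** *Assume (A1), (A2) and (A3′). Let $h=\omega\theta(x^0)\ge1$ and $0<\varepsilon\le1/\omega$. Algorithm 1 stops after at most*
$$170\,h^{1-\delta}+\log_2\log_2\frac2{\omega\varepsilon} \tag{5}$$
*local steps. Apart from $H(x^0)$, it uses at most two values of $H$ per local step.*

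**Proof** From one run to the next, $\theta(x)$ does not increase and $\rho$ is at least halved. We always have $\rho\le\theta(x)/2$.

An abandoned run is an initial part of a run in which every failed value $\Phi(x,y)$ is replaced by $G(y)$. This modified local method satisfies (A3). By Theorem 3, each run therefore costs at most $21(\theta(x^0)/\rho)^\alpha$. The runs with $\rho>1/(4\omega)$ together cost at most
$$\frac{21(4h)^\alpha}{1-2^{-\alpha}}\le170h^\alpha .$$

A run with $\rho\le1/(4\omega)$ cannot follow an abandoned run, because that run would have had radius at most $1/(2\omega)$. Hence $\rho=\theta(x)/2$, and the run consists of the single step $\Phi(x,0)$. At the first such run, $t=\omega\theta(x)/2$ is at most $1/4$. Each step replaces $t$ by a number at most $t^2$, which gives the second term of (5).

Values of $H$ are needed only at outputs of $\Phi$ and at trial points. □

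The saving is much larger when the condition number is close to 1.

**Proposition 5** *For every $\tau\in(0,1)$ there are $\kappa_\tau>1$ and $C_\tau$ with the following property. If the norm in Theorem 4 is Euclidean and $\kappa\le\kappa_\tau$, the first term of (5) can be replaced by $C_\tau h^\tau$.*

**Proof** Choose $\eta\in(0,1/8]$ with $2^{-\tau}+\eta^\tau\le1$, and put $\kappa_\tau^2=1+\eta^2/4$. The parallelogram identity and (A1) give
$$\|2G(m)-G(a)-G(y)\|^2\le\beta^2r^2-r^2/\Lambda^2 .$$
By (2), $\|H(z)-y\|\le r\sqrt{\kappa^2-1}+3\kappa\rho$. This is at most $\eta r$ when $r\ge r_0/\eta$, where $r_0=6\kappa\rho$. Such a call accepts its trial point, and its inner calls have lengths $r/2$ and at most $\eta r$.

Using Lemma 1 for $r\le r_0/\eta$, induction bounds the cost by $(12\kappa/\eta)\max(1,r/r_0)^\tau$. Now sum over the runs as in Theorem 4. □

A backtracking line search does not achieve this. Fix $\gamma\in(0,1)$ and a memory $M\ge0$. Let $d^k$ be the Newton direction, and set $x^{k+1}=x^k+td^k$ for the first $t\in\{1,\frac12,\frac14,\dots\}$ such that
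$$\theta(x^k+td^k)^2\le W_k-2\gamma t\,\theta(x^k)^2,\qquad W_k=\max_{0\le i\le\min(k,M)}\theta(x^{k-i})^2. \tag{6}$$
This is the line search of [GLL86, FL91] with the maximum as reference value.

**Proposition 6** *Let $\kappa>1$. There is $c=c(\gamma,\kappa)>0$ with the following property. For all large $h$, some system in a Euclidean space satisfies (S) with $\beta\Lambda\le\kappa$ and $L\beta^2\theta(x^0)\le h$, while the iterates of (6) satisfy $\theta(x^k)^2\ge\theta(x^0)^2/2$ for all $k\le ch$.*

**Proof** We construct the iterates first and the system afterwards. Let $t$ be a small power of $1/2$, let $T=1/(4t)$, and let $e_0,\dots,e_T$ be orthonormal. Put $x^0=e_0/t$ and $s_k=\|x^k\|^2$, and compute $W_k$ from the numbers $s_k$. For $k<T$ define $\varphi_k\in(0,\pi)$, $d^k$ and $x^{k+1}$ by
$$\cos\varphi_k=\gamma+\frac t2-\frac{W_k-s_k}{2ts_k},$$
$$d^k=-\cos\varphi_k\,x^k+\sin\varphi_k\,\|x^k\|e_{k+1},\qquad x^{k+1}=x^k+td^k .$$
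Then $s_{k+1}=W_k-2\gamma ts_k$. Hence $s_{k+1}\ge(1-2t)s_k$ and $W_{k+1}\le W_k$, so that
$$0\le W_{k+1}-s_{k+1}\le\frac{2\gamma ts_{k+1}}{1-2t}.$$
For small $t$, induction gives $|\cos\varphi_k|\le(1+\gamma)/2$. The angles thus exist, and $\sin\varphi_k\ge\sigma$ for some $\sigma=\sigma(\gamma)>0$. Also $s_k\ge s_0/2$ for $k\le T$.

Put $c_k=t\sin\varphi_k\|x^k\|\ge\sigma/\sqrt2$. The $e_{k+1}$-coordinate of $x^j$ is zero for $j\le k$ and equals $c_k$ for $j=k+1$. It never exceeds $(1+t)^Tc_k\le1.3c_k$. The same coordinate of $x^k+t'd^k$ is at least $2c_k$ when $t'\ge2t$. So the balls of radius $\sigma/4$ about the iterates are disjoint and contain none of these longer trial points.

Let $R_k(\varphi)$ be the rotation by $\varphi$ in the plane of $x^k$ and $e_{k+1}$, oriented so that $R_k(\varphi_k)d^k=-x^k$. Choose a smooth $\chi$ that equals 1 near 0, vanishes on $[\sigma/5,\infty)$, and satisfies $|u\chi'(u)|\le(\sqrt\kappa-1)/\pi$. In the ball about $x^k$, $k<T$, set
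$$H(x^k+w)=x^k+R_k\big(\varphi_k\chi(\|w\|)\big)w,$$
and let $H$ be the identity elsewhere. The inverse has the same form with opposite angles. Thus (S) holds with $\Lambda=\beta=\sqrt\kappa$ and with $L$ depending only on $\gamma$ and $\kappa$.

We have $H(x^k)=x^k$, and the Newton direction at $x^k$ is $d^k$. The function
$$t'\mapsto\|x^k+t'd^k\|^2-W_k+2\gamma t's_k$$
is strictly convex, nonpositive at 0 and zero at $t$. It is therefore positive for $t'>t$, and (6) selects $t$. Finally, take the smallest power $t$ of $1/2$ with $L\kappa/t\le h$. Then $T\ge h/(8L\kappa)$. □

## 4 The norms that permit acceleration

Let $E$ be a real Banach space. Consider all systems on finite-dimensional subspaces $X\subset E$ that satisfy (S) with $\beta\Lambda\le\kappa$ and $L\beta^2\theta(x^0)\le h$.

A *method* knows $X$, $x^0$ and the constants. It chooses points adaptively, possibly at random, and receives $H$ and $H'$ at each one. Its other computations are unrestricted. Let $N(E,\kappa,h)$ be the least $N$ such that some method has the following property on every such system: with probability at least $1/2$, one of its first $N$ points satisfies
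$$\theta(x)\le\theta(x^0)/10. \tag{7}$$

A space is *finitely representable* in $E$ if each of its finite-dimensional subspaces embeds linearly in $E$ with distortion arbitrarily close to 1. The space $E$ is *superreflexive* if every Banach space finitely representable in it is reflexive. We use two published results.

* [Pis75] If $E$ is superreflexive, then (A2) holds on $E$ for some $q$ and $K$.
* [BS75; see also OR17] If $E$ is not superreflexive, some space with a basis $(e_j)$ of the following kind is finitely representable in $E$. The norm of a finite sum $\sum a_je_j$ is unchanged by inserting zeros in the coefficient sequence. It does not increase when two adjacent coefficients are replaced by their sum.

For $f\in\mathbb R^n$ put $f_0=f_{n+1}=0$. We call a family of norms, one on each $\mathbb R^n$, a *sampling norm* if it is the absolute value for $n=1$ and
$$\|(f_{\phi(1)},\dots,f_{\phi(m)})\|\le\|f\| \tag{8}$$
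for every nondecreasing $\phi:\{1,\dots,m\}\to\{0,\dots,n+1\}$. A sampling norm dominates $\|\cdot\|_\infty$ and gives each coordinate vector norm 1. Two examples are $\|f\|_\infty$ and $\frac12\sum_{j=0}^n|f_{j+1}-f_j|$.

**Lemma 7** *If $E$ is not superreflexive, there is a sampling norm such that each $\mathbb R^n$ can be identified with a subspace of $E$ on which $\|f\|\le\|f\|_E\le2\|f\|$.*

**Proof** With the basis above, put
$$\|f\|=\Big\|\sum_{j=1}^{n+1}(f_j-f_{j-1})e_j\Big\|\Big/\|e_1-e_2\|.$$
The increments of $f\circ\phi$ are the sums of the increments of $f$ over consecutive, possibly empty, blocks. This gives (8). Finite representability gives the identification. □

We next build a well-conditioned map on $\mathbb R^T$ in which information travels along a chain. Fix $T\ge2$ and put $b=9T$. Choose a $C^\infty$ function $g\ge0$ with compact support in $[1,\infty)$, such that $|g'|\le1$ and $g(u)\ge u-2$ for $u\le40b$. A mollified tent function will do. Put $\psi(u)=\int_0^u(1-e^{-g})$. Then $\psi$ is bounded, vanishes on $(-\infty,1]$, and satisfies
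$$0\le\psi'<1,\qquad|\psi''|\le1-\psi',\qquad u-\psi(u)\le3\quad(u\le40b). \tag{9}$$

For $z\in\mathbb R^T$ and $\lambda\in[0,1]^{T-1}$, define $c\in\mathbb R^T$ by $c_T=z_T$ and
$$u_k=z_k-c_{k+1},\qquad c_k=z_k-\lambda_k\psi(u_k),\qquad k=T-1,\dots,1. \tag{10}$$
Let $S(f_1,\dots,f_T)=(0,f_1,\dots,f_{T-1})$, and set
$$P_\lambda(z)=c+S(c-z).$$
If $\lambda_k\psi(u)$ were $(u-1)_+$, then $c_k$ would be $\min_{j\ge k}(z_j+j-k)$. The map $P_\lambda$ would then be a discrete form of Pitman's reflection of a path in its running extremum.

**Lemma 8** *In every sampling norm, for all $z$ and $\lambda$,*
$$\|P_\lambda'(z)\|\le3,\qquad\|P_\lambda'(z)^{-1}\|\le3,\qquad\|P_\lambda''(z)\|\le16 .$$

**Proof** Put $p_k=\lambda_k\psi'(u_k)\in[0,1)$, and let $\Pi$ be the derivative of $c$ with respect to $z$. The vector $\zeta=\Pi\xi$ satisfies
$$\zeta_T=\xi_T,\qquad\zeta_k=(1-p_k)\xi_k+p_k\zeta_{k+1}. \tag{11}$$
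Let $\Gamma$ be a random set that contains $T$ and contains each $k<T$ independently with probability $1-p_k$. Put $\sigma(k)=\min\{j\in\Gamma:j\ge k\}$. Then (11) says that $\Pi\xi=\mathbb E[\xi\circ\sigma]$. Since $\sigma$ is nondecreasing, (8) gives $\|\Pi\|\le1$. It also gives $\|S\|\le1$, and the first bound follows.

Next let $\eta=P_\lambda'(z)\xi$. Then $\eta_1=\zeta_1$ and $\eta_{k+1}=\zeta_{k+1}+\zeta_k-\xi_k$. By (11),
$$\zeta_{k+1}-\eta_{k+1}=\xi_k-\zeta_k=p_k(\xi_k-\zeta_{k+1})=p_k(\zeta_k-\eta_{k+1}).$$
Thus $\zeta_{k+1}=(1-p_k)\eta_{k+1}+p_k\zeta_k$. This is (11) run in the opposite direction, and the same argument gives $\|\zeta\|\le\|\eta\|$. Moreover $\xi_k=\zeta_k+(\zeta-\eta)_{k+1}$ for $1\le k\le T$. By (8), $\|\xi\|\le3\|\eta\|$.

For the third bound, differentiate in a direction $w$ with $\|w\|\le1$. Then $|\dot u_k|\le2$. By (9), $\dot p_k=(1-p_k)\mu_k$ with $|\mu_k|\le2$.

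The law of $\Gamma$ is affine in each $p_j$. Deleting $j$ from $\Gamma$ changes $\sigma(k)$ only when $\sigma(k)=j$, and then changes it to $\sigma(j+1)$. Hence, with $\mu_T=0$,
$$(\dot\Pi\xi)_k=\mathbb E\big[\mu_{\sigma(k)}\big(\xi_{\sigma(\sigma(k)+1)}-\xi_{\sigma(k)}\big)\big], \tag{12}$$
where the integrand is zero if $\sigma(k)=T$.

The right side of (12) is linear in $\mu$. If all $\mu_j\in\{0,1\}$, it equals $\mathbb E[\xi\circ\tilde\sigma-\xi\circ\sigma]$ with $\tilde\sigma(k)=\sigma(\sigma(k)+\mu_{\sigma(k)})$. This map is nondecreasing because $j\mapsto j+\mu_j$ is. So the norm is at most $2\|\xi\|$, and by convexity the same holds for $\mu_j\in[0,1]$. Splitting a general $\mu$ into positive and negative parts gives $\|\dot\Pi\|\le8$. The derivative of $P_\lambda'$ in the direction $w$ is $(I+S)\dot\Pi$, whose norm is at most 16. □

We now hide the chain in a larger space. Let $Q$ be a positive integer, and put
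$$\ell_T=1,\qquad\ell_k=1+Q\ell_{k+1},\qquad n=2^{Q\ell_1},\qquad J_0=\{1,\dots,n\}.$$
For $k=1,\dots,T$, choose $i_k$ uniformly from $\{0,\dots,Q-1\}$. Cut $J_{k-1}$ into $2^{i_k\ell_k}$ equal consecutive blocks and choose one of them, $I_k$, uniformly. Let $I_k^-$ be its left half and $J_k$ its right half. Induction gives
$$|J_{k-1}|\ge2^{Q\ell_k},\qquad |I_j^-|\ge2^{-\ell_k}|I_k|\quad(j\ge k),$$
and the first inequality shows that all the cuts are possible.

Write $\langle x\rangle_I$ for the mean of $x\in\mathbb R^n$ over $I$, and put $\nu_m(x)=\langle x^2\rangle_{J_m}$.

**Lemma 9** *Fix the first $m$ choices and a vector $x$. For $m<j\le T$,*
$$\mathbb E\big(\langle x\rangle_{I_j^-}-\langle x\rangle_{I_{m+1}}\big)^2\le2^T\nu_m(x)/Q .$$

**Proof** Let $x^{(d)}$ be obtained by averaging $x$ over each of the $2^d$ equal blocks of $J_m$. We call these the blocks of generation $d$.

Condition on $i_{m+1},\dots,i_j$. Then $I_{m+1}$ has generation $d=i_{m+1}\ell_{m+1}$, and $I_j^-$ has a fixed generation $d'\in(d,d+\ell_{m+1}]$. Each block of generation $d'$ equals $I_j^-$ with probability at most $2^{j-m}2^{-d'}$, since only $j-m$ of the bisections are prescribed. The conditional expectation is therefore at most
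$$2^T\big\langle(x^{(d')}-x^{(d)})^2\big\rangle_{J_m}\le2^T\big\langle(x^{(d+\ell_{m+1})}-x^{(d)})^2\big\rangle_{J_m}.$$
As $i_{m+1}$ runs through its $Q$ values, the differences on the right are orthogonal. Their mean squares sum to at most $\nu_m(x)$. □

We can now prove the characterization.

**Theorem 10** *Let $E$ be a real Banach space, and let $\kappa,h\ge1$.*

*(a) If $E$ is superreflexive, then $N(E,\kappa,h)\le350h^{1-\delta}$. Here $\delta$ is given by (1), with $q$ and $K$ depending only on $E$.*

*(b) If $E$ is not superreflexive and $\kappa\ge144$, then $N(E,\kappa,h)\ge\lfloor10^{-5}h\rfloor$. This holds even for $C^\infty$ systems when each evaluation returns derivatives of all orders.*

**Proof** For (a), use Pisier's theorem and apply Theorem 4 with $\omega=h/\theta(x^0)\ge L\beta^2$ and $\varepsilon=1/(10\omega)$.

For (b), put $T=\lfloor10^{-5}h\rfloor$. We may assume $T\ge2$. We work in the sampling norm of Lemma 7, with $x^0=0$.

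*The system.* Define $V:\mathbb R^n\to\mathbb R^T$ by $(Vx)_k=\langle x\rangle_{I_k^-}$. Define $U:\mathbb R^T\to\mathbb R^n$ by $(Uz)_i=z_k$, where $k$ is the least index with $i\le\max I_k^-$, and by $(Uz)_i=0$ if there is none.

The blocks $I_1^-,\dots,I_T^-$ are ordered from left to right. Hence $U$ is a map of the form (8), and $V$ is an average of such maps. So $\|U\|,\|V\|\le1$, and $VU=I$. The $k$th column of $U$ and the $k$th row of $V$ depend only on $I_1,\dots,I_k$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For $R\ge20b$ put
$$\lambda_k(x)=\prod_{i=0}^{k-1}\chi\big(\nu_i(x)/R^2\big),$$
$$H(x)=x+U\big(P_{\lambda(x)}(Vx)-Vx\big)-b\,Ue_1, \tag{13}$$
where $e_1$ is now the first coordinate vector of $\mathbb R^T$. Then $\|H(0)\|=b$.

*The constants.* With $\lambda$ held fixed, the Jacobian of (13) is $I+U(P_\lambda'-I)V$. Its inverse is $I+U((P_\lambda')^{-1}-I)V$. By Lemma 8 both have norm at most 5, and the second derivative has norm at most 16.

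Every remaining term of $H'$ and $H''$ contains a derivative of $\lambda(x)$. We have $\|\nu_i'(x)\|\le2\nu_i(x)^{1/2}$ and $\|\nu_i''\|\le2$. So the first two derivatives of $\lambda(x)$ are $O(1/R)$, with constants depending only on $T$. Since $\psi,\psi',\psi''$ are bounded, the first two derivatives of $(z,\lambda)\mapsto P_\lambda(z)$ are bounded on $\mathbb R^T\times[0,1]^{T-1}$.

We may thus fix $R$, independently of $Q$ and $n$, so that the remaining terms contribute at most $1/30$ to each of $H'$ and $H''$. Then
$$\|H'\|\le6,\qquad\|(H')^{-1}\|\le6,\qquad\|H''\|\le17 .$$
In the norm of $E$, (S) holds with $\Lambda=\beta=12$ and $L=34$, and $\theta(0)\le2b$. Hence $\beta\Lambda=144$ and $L\beta^2\theta(0)\le10^5T\le h$.

*The residual.* Call link $k$ *idle* at $x$ if $\lambda_k(x)\psi(u_k)=0$ in (10) with $z=Vx$. We claim that
$$\text{link }T-1\text{ idle at }x\quad\Longrightarrow\quad\|H(x)\|\ge b/3. \tag{14}$$
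If $\|x\|\ge20b$, then $\|H(x)\|\ge\|x\|/6-b\ge b$, because $H^{-1}$ is 6-Lipschitz.

Let $\|x\|<20b$. Then every $\lambda_k(x)$ equals 1. Each $c_k$ lies between $z_k$ and $c_{k+1}$, so $|u_k|\le40b$. By (9), $c_k-c_{k+1}\le3$, and therefore $c_1\le z_T+3T$. The vector $VH(x)=P_\lambda(z)-be_1$ has first coordinate $c_1-b$. Its last coordinate is $z_T$, since link $T-1$ is idle. These differ by at least $b-3T=2b/3$, which proves (14).

In particular, (7) fails in the norm of $E$ wherever link $T-1$ is idle.

*The information.* Let $H_m$ be (13) with $\lambda_k$ replaced by 0 for all $k>m$. This map is determined by $I_1,\dots,I_{m+1}$. Run any method with simulated answers: at its successive points $w^0,\dots,w^{T-2}$, answer the query $w^m$ using $H_m$. Then $w^m$ depends only on the method's random choices and on $I_1,\dots,I_m$. Condition on these.

If $\nu_m(w^m)>2R^2$, then $\lambda_k$ vanishes near $w^m$ for all $k>m$.

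Otherwise, Lemma 9 and Chebyshev's inequality show that, except with probability $8T2^TR^2/Q$,
$$\big|(Vw^m)_j-\langle w^m\rangle_{I_{m+1}}\big|<\tfrac12\qquad\text{for all }j>m.$$
Backward induction in (10) then gives $c_k=z_k$ and $u_k<1$ for $m<k<T$, throughout a neighborhood of $w^m$.

In both cases all links $k>m$ are idle near $w^m$, so $H=H_m$ there. Choose $Q>16T^22^TR^2$. With probability greater than $1/2$, this happens for every $m\le T-2$. The simulated run is then the true run, and by (14) none of its $T-1$ points satisfies (7). Averaging over the blocks, we find one system on which the method fails with probability greater than $1/2$. □

Damped Newton needs $O(h)$ evaluations in any norm, so $N(E,\kappa,h)=\Theta(h)$ in case (b). The dimension used above is very large. For deterministic methods in the two most common nonsmooth norms, a quadratic dimension suffices.

**Proposition 11** *Let $T\ge2$, and let $X$ be $\mathbb R^{T^2}$ with the 1-norm or the $\infty$-norm. Every deterministic method needs at least $T$ evaluations to achieve (7) on some system satisfying (S) with $\beta\Lambda\le81$ and $L\beta^2\theta(x^0)\le10^5T$.*

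**Proof** Split the coordinates into $T$ blocks of size $T$. After the query $w^{k-1}$, choose a functional $f_k$ of norm 1, supported on block $k$, that vanishes at all queries made so far. Choose $f_T$ in the same way at the end. This is possible because there are at most $T-1$ queries. Let $a_k$ be a unit vector in block $k$ with $f_k(a_k)=1$.

For the $\infty$-norm, put $(Vx)_k=f_k(x)$ and $Uz=\sum z_ka_k$, and use the sampling norm $\|\cdot\|_\infty$. For the 1-norm, put $(Vx)_k=\sum_{j\ge k}f_j(x)$ and $Uz=\sum(z_k-z_{k+1})a_k$, and use the second example of a sampling norm. In both cases $VU=I$, $\|V\|\le1$, $\|U\|\le2$ and $Ue_1=a_1$.

Define $H$ by (13) with every $\lambda_k=1$. Lemma 8 gives (S) with $\Lambda=\beta=9$ and $L=32$, and $\theta(0)=b$. The proof of (14) applies with 9 in place of 6.

We have $(Vw^m)_j=0$ for $j>m$. So all links $k>m$ are idle near $w^m$, and $H=H_m$ there. The nonlinear part of $H_m$ depends on $z=Vx$ only through the differences $z_k-z_{k+1}$ with $k\le m$. Hence $H_m$ involves only $f_k$ and $a_k$ with $k\le m+1$, which are available when $w^m$ is answered. By (14), all $T-1$ queries fail. □

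This also shows that the factor $p-1$ in our value of $\delta$ for $1<p\le2$ has the right order. If $T\le2^{1/(2p-2)}$, the $p$-norm and the 1-norm on $\mathbb R^{T^2}$ differ by a factor of at most 2. The same systems then have $\kappa\le324$ and $h=O(T)$, and the queried residuals are at least $\theta(0)/6$. So a deterministic bound $Ch^{1-\delta}$ at $\kappa=324$, with $C$ independent of $p$, forces $\delta=O(p-1)$. We have not determined the best dependence of $\delta$ on $\kappa$.

## 5 Application to nonlinear complementarity problems

Theorem 4 does not require $H$ to be smooth. Consider the problem
$$z\ge0,\qquad F(z)\ge0,\qquad\langle z,F(z)\rangle=0 .$$
Its solutions are the positive parts of the zeros of the Minty map
$$H(x)=F(x_+)+x-x_+ .$$
For $z\ge0$ put
$$H_z(x)=F(z)+F'(z)(x_+-z)+x-x_+ .$$
The Newton step of [Jos79, Rob94] is $\Phi(x,y)=H_{x_+}^{-1}(y)$. Computing it requires the solution of one linear complementarity problem.

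**Proposition 12** *Use a $p$-norm with $1<p<\infty$. Suppose that $F'$ is $L$-Lipschitz on the nonnegative orthant, that the Minty map satisfies (A1), and that each $H_z$ is a bijection with $\beta$-Lipschitz inverse. Put $\omega=L\beta^2$, and let $h=\omega\theta(x^0)\ge1$ and $0<\varepsilon\le1/\omega$. Then Algorithm 1 reaches $\theta(x)\le\varepsilon$, and (5) bounds the number of linear complementarity problems it solves.*

**Proof** Let $x'=\Phi(x,y)$. Since $H_{x_+}(x)=H(x)$, we have $\|x'-x\|\le\beta\|H(x)-y\|$. Taking positive parts is nonexpansive in a $p$-norm, so
$$\|H(x')-y\|=\|F(x'_+)-F(x_+)-F'(x_+)(x'_+-x_+)\|\le\frac{L\beta^2}2\|H(x)-y\|^2 .$$
This is (A3′), and Theorem 4 applies. □

No monotonicity of $F$ is assumed.
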